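# Plug-and-Play Methods Provably Recover Images from Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu et al. (2019) train Gaussian denoisers to have a 1-Lipschitz residual and use them in plug-and-play (PnP) methods for photon-limited imaging. The constraint was designed to make PnP converge. We show that it also makes PnP accurate. For a broad class of non-Gaussian measurement models, the mean squared error of every PnP fixed point is bounded by the error and the degrees of freedom of the denoiser on white Gaussian noise, with dimension-free constants. A damped PnP iteration reaches this accuracy geometrically. The denoiser need not be a gradient, and the data term need not be strongly convex. The Lipschitz constant 1 is the exact threshold: the guarantee fails for every larger constant.

## 1. Introduction

Suppose an image $x^\circ\in\mathbb R^d$ is observed through random data $y$, and let $f$ be a data fidelity term, such as the negative log-likelihood. Plug-and-play methods estimate $x^\circ$ by solving

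$$x=H(x-\alpha\nabla f(x)),$$

where $\alpha>0$ and $H:\mathbb R^d\to\mathbb R^d$ is a denoiser. Ryu et al. (2019) showed that the PnP iterations are contractions, for suitable parameters, when $f$ is strongly convex and

$$\|(H-I)(x)-(H-I)(x')\|\le\varepsilon\|x-x'\|\qquad\text{for all }x,x'.\tag{A}$$

Their experiments go further than their theorems. The networks are normalized to $\varepsilon=1$, trained only on Gaussian noise, and then applied to Poisson and single photon data. The denoiser therefore receives inputs that it would essentially never see in training. Moreover, $f$ has no curvature at a pixel that records no photon. Nevertheless, the reconstructions are good.

Does Assumption (A) itself force a good Gaussian denoiser to give good reconstructions from other kinds of data? Continuity alone cannot explain this. The inputs in question lie at distance of order $\sqrt d$ from typical training inputs, so a Lipschitz estimate allows an error of order one in every pixel.

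**Contribution of this paper.** We show that the answer is yes for $\varepsilon\le1$ and no for every $\varepsilon>1$.

We first prove that a denoiser satisfying (A) with $\varepsilon\le1$ removes every sub-Gaussian noise, without any modification. We then prove our main result, a recovery guarantee for PnP. In place of strong convexity, it only asks that $f$ be curved with high probability in each fixed direction. It covers single photon imaging, saturating Poisson counters, and random inpainting. Finally, we give counterexamples that show where the guarantee ends.

### 1.1. Prior work

**Plug-and-play: Convergence.** PnP is due to Venkatakrishnan et al. (2013). Rond et al. (2016) applied it to Poisson data, and Chan et al. (2017) to single photon data. Convergence without strong convexity is known for denoisers with a gradient structure (Hurault et al., 2022), also for Poisson problems (Hurault et al., 2023; Modrzyk et al., 2026). These results concern stationarity and do not bound the distance to the true image.

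**Plug-and-play: Recovery.** Liu et al. (2021) give recovery bounds for linear models under a restricted eigenvalue condition. Wolf et al. (2026) treat linear Gaussian models with MMSE denoisers and their neural approximations. The pointwise bounds of both papers contain the norm of the measurement noise, which is of order $\sqrt d$. Message passing analyses do express the reconstruction error through the Gaussian denoising error (Metzler et al., 2016; Fletcher et al., 2018), but they are asymptotic and need Gaussian or rotationally invariant matrices. We know of no earlier dimension-free guarantee for general denoisers satisfying (A) under a non-Gaussian likelihood.

**Explicit regularizers.** For suitable convex penalties, restricted strong convexity gives error bounds (Negahban et al., 2012) and geometric convergence up to the statistical error (Agarwal et al., 2012). Our conclusion has the same form. Their arguments use the penalty to confine the error to a small set, whereas our denoiser need not come from any penalty.

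**Gaussian comparison.** We use the sub-Gaussian comparison theorem of van Handel (2025), which builds on work of Talagrand and of J. Liu. Lemma 11 below draws on two existing ideas. One is to bound Gaussian correlations from below by Bayes risks (Zadik, 2026; Khribch & Chérief-Abdellatif, 2026). The other is to obtain restricted curvature by Gaussian smoothing and a change of measure (Oliveira, 2016).

## 2. PnP methods and the Gaussian error of a denoiser

We say $x^\star$ is a **PnP fixed point** if $x^\star=H(x^\star-\alpha\nabla f(x^\star))$. These points are the fixed points of both PnP forward-backward splitting (PnP-FBS) and PnP-ADMM; see Section 2 of Ryu et al. (2019). We also study the damped method

$$x^{k+1}=(1-\tau)x^k+\tau H(x^k-\alpha\nabla f(x^k)),\tag{damped PnP-FBS}$$

which has the same fixed points.

Let $G$ denote a standard Gaussian vector in $\mathbb R^d$. Fix a noise level $\sigma>0$, put $Z=\sigma G$, and define

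$$R=\mathbb E\|H(x^\circ+Z)-x^\circ\|^2,\qquad D=\mathbb E\langle H(x^\circ+Z)-x^\circ,Z\rangle .$$

The number $R$ is the usual training loss at $x^\circ$. By Stein's identity, $D/\sigma^2=\mathbb E\operatorname{div}H(x^\circ+Z)$ is the number of degrees of freedom of the denoiser. Both numbers can be estimated from the same forward passes.

Under (A) with $\varepsilon\le1$, we have $0\le D\le\sigma\sqrt{dR}$. So $(R+D)/d\to0$ whenever $R/d\to0$. Often $D$ is much smaller than this bound. For the MMSE denoiser of any prior, $D$ and $R$ have the same average over $x^\circ$.

## 3. Recovery via Gaussian comparison

Write $\xi\le_{\rm cx}Z$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(Z)$ for all convex $\varphi$. By the sub-Gaussian comparison theorem (Lemma 8), every sub-Gaussian vector with variance proxy $1$ satisfies $\xi\le_{\rm cx}c_0G$ for a universal constant $c_0$. The coordinates of $\xi$ may be dependent, and its law may depend on $x^\circ$.

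**Theorem 1 (Denoising beyond Gaussian noise).** *Assume $H$ satisfies (A) with $\varepsilon\le1$. For every $\xi\le_{\rm cx}\sigma G$,*

$$\big(\mathbb E\|H(x^\circ+\xi)-x^\circ\|^2\big)^{1/2}\le\Delta:=\sqrt R+\sqrt{8D}.$$

*If $\xi$ has independent coordinates, then $8$ can be replaced by $2$, and by no smaller constant.*

Note that $\Delta^2\le9(R+D)$.

We now turn to PnP. Throughout, $f$ depends measurably on the data $y$, is convex, and has an $L$-Lipschitz gradient. Let

$$F(v)=f(x^\circ+v)-f(x^\circ)-\langle\nabla f(x^\circ),v\rangle .$$

We assume that, for some $\mu,\lambda>0$ and every deterministic $v\in\mathbb R^d$,

$$\mathbb E\,e^{\langle\nabla f(x^\circ),v\rangle}\le e^{L\|v\|^2/2},\tag{B}$$

$$\mathbb E\,e^{-\lambda F(v)}\le e^{-\lambda\mu\|v\|^2/2}.\tag{C}$$

Assumption (B) is automatic when $f$ is the true negative log-likelihood (Proposition 3). A $\mu$-strongly convex $f$ satisfies (C) for every $\lambda$. However, (C) also allows $f$ to have many flat directions, provided that they are random.

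**Theorem 2 (Recovery by PnP).** *Assume (A) with $\varepsilon\le1$, (B), and (C). Let*

$$\alpha\ge\frac4\mu,\qquad \sigma\ge c_0\alpha\sqrt L+\frac{10}{\mu}\sqrt{\frac L\lambda}.$$

*(i) If the random vector $x^\star$ is a PnP fixed point on an event $\mathcal E$, then*

$$\mathbb E\big[\|x^\star-x^\circ\|^2\,1_{\mathcal E}\big]\le5\alpha L\,\Delta^2 .$$

*(ii) Let $0<\tau\le1/(2\alpha L)$. For every square-integrable $x^0$, possibly data dependent, damped PnP-FBS satisfies*

$$\mathbb E\|x^k-x^\circ\|^2\le2\alpha L\Big(1-\frac\tau2\Big)^k\,\mathbb E\|x^0-x^\circ\|^2+5\alpha L\,\Delta^2 .$$

With $\alpha=4/\mu$, the error is $O\big((L/\mu)(R+D)\big)$. The denoiser is tested on one image, at one Gaussian noise level, and nothing else is assumed about it beyond (A). For example, soft thresholding an $s$-sparse image in an orthonormal basis gives the familiar rate $R+D=O(\sigma^2s\log(ed/s))$.

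The iteration need not be a contraction. There may be many fixed points, and (i) applies to every measurable choice among them. Part (ii) says that the iterates become accurate and stay accurate, whether or not they converge.

We have not optimized the constants. In particular, $\sigma$ must exceed the effective noise level $\sqrt L/\mu$ by a sizable factor. For undamped PnP-FBS and PnP-ADMM, the theorem covers the fixed points only.

## 4. Measurement models: verifying Assumptions (B) and (C)

### 4.1. Smooth likelihoods

For a likelihood, it suffices that two images can be told apart as well as in Gaussian noise of some variance $1/\nu$.

**Proposition 3.** *Let $f(x)=-\log p(y|x)$ be convex with $L$-Lipschitz gradient on $\mathbb R^d$, and let $y\sim p(\cdot|x^\circ)$. Then (B) holds. If also, for some $0<\nu\le L$ and all $v$,*

$$\int\sqrt{p(y|x^\circ)\,p(y|x^\circ+v)}\,dy\le e^{-\nu\|v\|^2/8},$$

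*then (C) holds with $\mu=\nu/3$ and $\lambda=\nu/(8L)$.*

### 4.2. Independent measurements

**Proposition 4.** *Let $f(x)=\sum_j\ell_j((Ax)_j)$, where $0\prec m_-I\preceq A^TA\preceq m_+I$ and every entry of $Ax^\circ$ lies in $[a,b]$. Let the $\ell_j$ be independent random convex functions with $L_0$-Lipschitz derivatives. Assume that, for some $p,\nu>0$ and each $j$:*

- *$\mathbb E\exp\big(t\,\ell_j'((Ax^\circ)_j)\big)\le e^{L_0t^2/2}$ for all $t$;*
- *$\ell_j''\ge\nu$ outside $[a,b]$;*
- *with probability at least $p$, also $\ell_j''\ge\nu$ inside $[a,b]$.*

*Then (B) and (C) hold with $L=L_0m_+$, $\mu=p\nu m_-/4$, and $\lambda=1/(2\nu(b-a)^2)$.*

The second condition is a soft constraint on the dynamic range. To meet it, we continue a loss given on $[a,b]$ to a $C^1$ function with second derivative $\nu$ outside the interval.

**Single photon imaging.** Here $A=I$ and $y_j\sim\mathrm{Binomial}(K,1-e^{-\gamma x_j^\circ})$, where $K$ is the oversampling rate and $\gamma$ is the gain per subpixel. For $0<a\le s\le b$,

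$$\ell_j(s)=(K-y_j)\gamma s-y_j\log(1-e^{-\gamma s}),\qquad \ell_j''(s)=\frac{\gamma^2y_j}{4\sinh^2(\gamma s/2)}.$$

So $f$ is strongly convex only if every pixel fires, an event whose probability is exponentially small in $d$. Still, Proposition 4 applies with $p=1-e^{-K\gamma a}$ and $\nu=\gamma^2/(4\sinh^2(\gamma b/2))$. The score $\ell_j'(x_j^\circ)$ is centered and bounded, so Hoeffding's lemma supplies $L_0$. Theorem 2 gives the following.

**Corollary 5 (Recovery in single photon imaging).** *There are $\alpha,\tau,\sigma_0,C>0$, depending only on $K,\gamma,a,b$, with the following property. Let $x^\circ,x^0\in[a,b]^d$, let $\sigma\ge\sigma_0$, and let $H$ satisfy (A) with $\varepsilon\le1$. Then every choice of PnP fixed point has mean squared error at most $C(R+D)$, and damped PnP-FBS satisfies*

$$\mathbb E\|x^k-x^\circ\|^2\le C(R+D)+Cd\,e^{-k/C}.$$

**Poisson denoising.** The same conclusion holds for Poisson counts that saturate at a fixed level $T\ge2$. A count $y<T$ has loss $s-y\log s$, with curvature at least $1/b^2$ when $y\ge1$. A saturated count has loss $-\log\mathbb P(\mathrm{Poisson}(s)\ge T)$. This is convex because the distribution function of a Gamma law is log-concave.

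**Random inpainting.** Suppose each pixel is observed independently with probability $p$, in Gaussian noise of variance $1/\nu$. Then Proposition 4 applies with $L_0=\nu$. Taking $A$ orthogonal covers randomly subsampled transforms with coefficients in a known range.

## 5. Counterexamples: the limits of the theory

**Theorem 6 (Sharpness).** *Fix $\alpha>0$ and let $d$ be sufficiently large. In (a) and (b), let $y=x^\circ+e$ with $e$ uniform on $\{-1,1\}^d$, and let $f(x)=\frac12\|x-y\|^2$. Thus (B) and (C) hold with $L=\mu=1$ and every $\lambda$.*

*(a) For every $\varepsilon>1$, some $H$ satisfying (A) has $R\le\varepsilon^2\sigma^2$ and $D=\sigma^2$ at every noise level $\sigma$, while its unique fixed point has*

$$\mathbb E\|x^\star-x^\circ\|^2\ge(\varepsilon^2-1)\,d/100 .$$

*(b) Some $H$ satisfying (A) with $\varepsilon=1$ has $R\le3\sigma^2$ and $D\le2\sigma^2\sqrt d$ at every $\sigma$, while its unique fixed point has $\mathbb E\|x^\star-x^\circ\|^2\ge\sqrt d/50$.*

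*(c) Fix $\sigma$, and consider Poisson data without saturation at $x^\circ=(1,\dots,1)$. Some $H$ satisfying (A) with $\varepsilon=1$ has $R+D=O(1/d)$, while its fixed point has $\mathbb E\|x^\star-x^\circ\|^2\ge d^{1-o(1)}$.*

By (a), a denoiser with $\varepsilon>1$ can be nearly perfect at all Gaussian noise levels and still give an error proportional to $d$. On the other hand, if $\varepsilon<1$, then $\|H(x)-H(x')\|\ge(1-\varepsilon)\|x-x'\|$, which forces $R\ge(1-\varepsilon)^2\sigma^2d$. Hence $\varepsilon=1$ is the only fixed value that both permits a vanishing error per pixel and guarantees that it carries over to PnP.

By (b), the term $D$ cannot be dropped from Theorem 2, and the order $R+D$ is attained. By (c), the Poisson result fails without saturation.

## 6. Conclusion

A denoiser with a 1-Lipschitz residual needs to be evaluated only on Gaussian noise. Its error and degrees of freedom there bound the error of PnP for every measurement model satisfying (B) and (C), including models in which the iteration is not contractive. No larger Lipschitz constant has this property.

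## References

- Agarwal, A., Negahban, S., and Wainwright, M. J. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.
- Beiglböck, M., Huesmann, M., and Stebegg, F. Root to Kellerer. *Séminaire de Probabilités XLVIII*, 2016.
- Chan, S. H., Wang, X., and Elgendy, O. A. Plug-and-play ADMM for image restoration: Fixed-point convergence and applications. *IEEE Trans. Comput. Imaging*, 2017.
- Fletcher, A. K., Pandit, P., Rangan, S., Sarkar, S., and Schniter, P. Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis. *NeurIPS*, 2018.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Hurault, S., Leclaire, A., and Papadakis, N. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.
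- Hurault, S., Kamilov, U., Leclaire, A., and Papadakis, N. Convergent Bregman plug-and-play image restoration for Poisson inverse problems. *NeurIPS*, 2023.
- Kellerer, H. G. Markov-Komposition und eine Anwendung auf Martingale. *Math. Ann.*, 1972.
- Khribch, E. M. and Chérief-Abdellatif, B.-E. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.
- Liu, J., Asif, M. S., Wohlberg, B., and Kamilov, U. S. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. *NeurIPS*, 2021.
- Metzler, C. A., Maleki, A., and Baraniuk, R. G. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.
- Modrzyk, T., Etxebeste, A., Bretin, É., and Maxim, V. A convergent plug-and-play majorization-minimization algorithm for Poisson inverse problems. arXiv:2603.24156, 2026.
- Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.
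- Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
- Rond, A., Giryes, R., and Elad, M. Poisson inverse problems by the plug-and-play scheme. *J. Vis. Commun. Image Represent.*, 2016.
- Ryu, E. K., Liu, J., Wang, S., Chen, X., Wang, Z., and Yin, W. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.
- Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- van Handel, R. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- Venkatakrishnan, S. V., Bouman, C. A., and Wohlberg, B. Plug-and-play priors for model based reconstruction. *GlobalSIP*, 2013.
- Wolf, T., Fadili, J., Guo, J., and He, R. Y. Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.
- Zadik, I. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

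## 7. Preliminaries

Put $h(u)=H(x^\circ+u)-x^\circ$. Expanding the square shows that (A) with $\varepsilon=1$ is equivalent to

$$\|h(u)-h(u')\|^2\le2\langle h(u)-h(u'),u-u'\rangle .\tag{1}$$

In particular, $h$ is monotone.

We use two elementary properties of the convex order. Conditional expectation preserves the relation $\xi\le_{\rm cx}sG$, by Jensen's inequality. Also, for any joint law of $\xi$ and $\zeta$,

$$\xi\le_{\rm cx}sG,\quad\zeta\le_{\rm cx}tG,\quad s+t\le\sigma\quad\Longrightarrow\quad\xi+\zeta\le_{\rm cx}\sigma G,\tag{2}$$

since $\xi+\zeta$ is a convex combination of $(s+t)\xi/s$ and $(s+t)\zeta/t$.

**Lemma 7** (Strassen, 1965; Kellerer, 1972; see Beiglböck et al., 2016). *If $\xi\le_{\rm cx}Z$ are integrable, they have a coupling with $\mathbb E[Z|\xi]=\xi$. In dimension one, it can be chosen so that the law of $Z$ given $\xi=t$ is stochastically nondecreasing in $t$.*

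**Lemma 8** (van Handel, 2025, Theorem 1.1). *There is a universal $c_0$ such that $\xi\le_{\rm cx}c_0G$ whenever $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/2}$ for all $v$.*

By Theorem 1 of Khribch & Chérief-Abdellatif (2026), one may take $c_0=2\sqrt2$.

**Lemma 9** (Donsker–Varadhan inequality; Guo et al., 2005). *Write $\mathrm I$ for mutual information.*

*(i) If $\Gamma(y,w)$ is integrable and $\mathbb Ee^{\Gamma(y,w_0)}\le1$ for each deterministic $w_0$, then $\mathbb E\Gamma(y,w)\le\mathrm I(y;w)$.*

*(ii) If $v$ is square integrable and independent of $G$, then*

$$\mathrm I(v;Tv+G)=\int_0^Tt\,m(t)\,dt,\qquad m(t)=\mathbb E\big\|v-\mathbb E[v\,|\,tv+G]\big\|^2 .$$

**Lemma 10.** *For all $v,v'$, we have $0\le F(v)\le\frac L2\|v\|^2$ and*

$$\langle\nabla F(v),v\rangle\ge F(v)+\frac{\|\nabla F(v)\|^2}{2L},\qquad F(v')\le2F(v)+L\|v'-v\|^2 .$$

*Proof.* Smooth convex functions satisfy

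$$\frac{\|\nabla F(v')-\nabla F(v)\|^2}{2L}\le F(v')-F(v)-\langle\nabla F(v),v'-v\rangle\le\frac L2\|v'-v\|^2 .$$

Since $F(0)=0$ and $\nabla F(0)=0$, setting either argument to zero gives the first two claims and $\|\nabla F(v)\|^2\le2LF(v)$. Hence $\langle\nabla F(v),v'-v\rangle\le F(v)+\frac L2\|v'-v\|^2$, which gives the last claim. ∎

By Jensen's inequality, (C) implies $\mathbb EF(v)\ge\frac\mu2\|v\|^2$. Therefore $\mu\le L$.

## 8. Proofs of main results

### 8.1. Denoising analysis

**Proof of Theorem 1.** Couple $\xi$ and $Z$ as in Lemma 7. Let $Z'$ be a conditionally independent copy of $Z$ given $\xi$, and put

$$P=\mathbb E\langle h(Z),Z'\rangle=\mathbb E\langle h(Z),\xi\rangle,\qquad Q=\mathbb E\langle h(-Z),-Z'\rangle .$$

Since $\mathbb E\langle h(\xi),Z-\xi\rangle=0$, inequality (1) gives

$$\mathbb E\|h(Z)-h(\xi)\|^2\le2\,\mathbb E\langle h(Z),Z-\xi\rangle=2(D-P).\tag{3}$$

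The pair $(Z,Z')$ is exchangeable, and $-Z$ has the same law as $Z$. So monotonicity gives

$$\begin{aligned}0&\le\mathbb E\langle h(-Z)-h(-Z'),Z'-Z\rangle=2D-2Q,\\0&\le\mathbb E\langle h(Z)-h(-Z'),Z+Z'\rangle=2D+P+Q .\end{aligned}$$

Hence $P\ge-3D$, and (3) is at most $8D$. The triangle inequality in $L^2$ proves the first claim.

If the $\xi_i$ are independent, use the product of the one-dimensional couplings of Lemma 7. By monotonicity, $h_i$ is nondecreasing in its $i$-th argument. So $\mathbb E[h_i(Z)|\xi_i]$ is a nondecreasing function of $\xi_i$. Since $\mathbb E\xi_i=0$, we get $\mathbb E[h_i(Z)\xi_i]\ge0$. Thus $P\ge0$, and (3) is at most $2D$. Optimality of the constant $2$ is shown in Section 8.4. ∎

### 8.2. Recovery analysis

We include any auxiliary randomness in $y$. Set

$$M=\alpha L,\qquad\theta=\frac{12L}\mu,\qquad s=\frac{10}\mu\sqrt{\frac L\lambda}.$$

Then $M\ge4$ and $\theta\le3M$. Let $\mathcal C$ be the set of functions $\zeta$ of $y$ with $\zeta\le_{\rm cx}sG$. For a square-integrable function $v$ of $y$, define

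$$\Psi(v)=\sup_{\zeta\in\mathcal C}\mathbb E\Big[\langle v,\zeta\rangle-\frac{\|\zeta\|^2}{2\theta}\Big],\qquad V(v)=\alpha\,\mathbb EF(v)+\Psi(v).$$

The functional $\Psi$ is convex, and $0\le\Psi(v)\le\frac\theta2\mathbb E\|v\|^2$.

We use $V$ as a Lyapunov function. The idea is that a vector lying in the flat directions of $f$ must carry a lot of information about the data. It then correlates with some noise $\zeta\in\mathcal C$, so $\Psi$ is large. The output of the denoiser cannot do this, because the denoiser removes every such noise.

**Lemma 11.** *Under (C), every square-integrable function $v$ of $y$ satisfies*

$$\mathbb E\|v\|^2\le V(v)\le2M\,\mathbb E\|v\|^2 .$$

*Proof.* The upper bound follows from Lemma 10 and $\theta\le3M$.

For the lower bound, take $G$ independent of $y$, and put

$$Y_t=tv+G,\qquad\hat v_t=\mathbb E[v|Y_t],\qquad m(t)=\mathbb E\|v-\hat v_t\|^2 .$$

Since $\mathbb E[G|Y_t]=G+t(v-\hat v_t)$, we have

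$$\zeta_t:=\mathbb E\big[\mathbb E[G|Y_t]\,\big|\,y\big]=t\,\mathbb E[v-\hat v_t\,|\,y].$$

The first expression shows that $s\zeta_t\in\mathcal C$. The second shows that $\mathbb E\langle v,\zeta_t\rangle=t\,m(t)$ and $\mathbb E\|\zeta_t\|^2\le t^2m(t)$. Hence, for $0\le t\le T:=\theta/s$,

$$\Psi(v)\ge st\,m(t)\Big(1-\frac{st}{2\theta}\Big)\ge\frac{st\,m(t)}2 .$$

Data processing and Lemma 9(ii) now give

$$m(T)\le\frac{2\Psi(v)}\theta,\qquad\mathrm I(y;\hat v_T)\le\mathrm I(v;Y_T)\le\frac{2\theta\,\Psi(v)}{s^2}.\tag{4}$$

By (C), Lemma 9(i) applies to $\Gamma(y,w)=\lambda\big(\frac\mu2\|w\|^2-F(w)\big)$. Together with Lemma 10, it yields

$$\frac\mu2\mathbb E\|\hat v_T\|^2\le\mathbb EF(\hat v_T)+\frac{\mathrm I(y;\hat v_T)}\lambda\le2\,\mathbb EF(v)+L\,m(T)+\frac{\mathrm I(y;\hat v_T)}\lambda .$$

Finally, $\mathbb E\|v\|^2=\mathbb E\|\hat v_T\|^2+m(T)$. Using $\mu\le L$ and (4), we obtain

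$$\mathbb E\|v\|^2\le\frac4\mu\mathbb EF(v)+\Big(\frac{6L}{\mu\theta}+\frac{4\theta}{\mu\lambda s^2}\Big)\Psi(v).$$

The coefficient in parentheses is $0.5+0.48<1$, and $4/\mu\le\alpha$. ∎

Put $\xi=-\alpha\nabla f(x^\circ)$. By (B) and Lemma 8, $\xi\le_{\rm cx}c_0\alpha\sqrt L\,G$. So (2), the condition on $\sigma$, and Theorem 1 give

$$\mathbb E\|h(\xi+\zeta)\|^2\le\Delta^2\qquad\text{for all }\zeta\in\mathcal C.\tag{5}$$

For a point $x=x^\circ+v$, write

$$g=\alpha\nabla F(v),\qquad w=H(x-\alpha\nabla f(x))-x^\circ=h(\xi+v-g).$$

**Lemma 12.** *For every realization of $y$ and all $v,\zeta\in\mathbb R^d$,*

$$\alpha F(v)+\langle g,w-v\rangle+\frac{\|w-v\|^2}4+\langle w,\zeta\rangle-\frac{\|\zeta\|^2}{2\theta}\le\frac{\|v\|^2}2+\frac{5M}2\|h(\xi+\zeta)\|^2 .\tag{6}$$

*Proof.* Let $r=h(\xi+\zeta)$. By (1), $\frac12\|w-r\|^2\le\langle w-r,v-g-\zeta\rangle$. Completing the square gives

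$$\langle w,g+\zeta\rangle+\tfrac12\|w-v-r\|^2\le\tfrac12\|v\|^2+\langle r,g\rangle+\langle r,\zeta\rangle .$$

On the left, Lemma 10 and the triangle inequality give

$$\langle w,g\rangle\ge\langle g,w-v\rangle+\alpha F(v)+\frac{\|g\|^2}{2M},\qquad\tfrac12\|w-v-r\|^2\ge\tfrac14\|w-v\|^2-\tfrac12\|r\|^2 .$$

On the right, Young's inequality gives

$$\langle r,g\rangle+\langle r,\zeta\rangle\le\frac{\|g\|^2}{2M}+\frac{\|\zeta\|^2}{2\theta}+\frac{M+\theta}2\|r\|^2 .$$

Combine these bounds and use $1+M+\theta\le5M$. ∎

**Proof of Theorem 2.** (i) Let $\mathcal E_n=\mathcal E\cap\{\|x^\star-x^\circ\|\le n\}$ and $v=(x^\star-x^\circ)1_{\mathcal E_n}$. On $\mathcal E_n$ we have $w=v$, so (6) reads

$$\alpha F(v)+\langle v,\zeta\rangle-\frac{\|\zeta\|^2}{2\theta}\le\frac{\|v\|^2}2+\frac{5M}2\|h(\xi+\zeta)\|^2 .$$

This also holds outside $\mathcal E_n$, where $v=0$. Take expectations, use (5), and take the supremum over $\zeta\in\mathcal C$. By Lemma 11,

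$$\mathbb E\|v\|^2\le V(v)\le\tfrac12\mathbb E\|v\|^2+\tfrac52M\Delta^2 .$$

Rearrange and let $n\to\infty$.

(ii) All iterates are square integrable, since $h$ and $\nabla F$ are Lipschitz and $\xi$ is square integrable. Let $v=x^k-x^\circ$ and $v^+=x^{k+1}-x^\circ=v+\tau(w-v)$. Smoothness of $F$ and $M\tau\le\frac12$ give

$$\alpha F(v^+)\le\alpha F(v)+\tau\langle g,w-v\rangle+\frac\tau4\|w-v\|^2 .$$

Convexity gives $\Psi(v^+)\le(1-\tau)\Psi(v)+\tau\Psi(w)$. Therefore

$$V(v^+)\le(1-\tau)V(v)+\tau\Big(\mathbb E\Big[\alpha F(v)+\langle g,w-v\rangle+\frac{\|w-v\|^2}4\Big]+\Psi(w)\Big).$$

By (6) and (5), the expression in large parentheses is at most $\frac12\mathbb E\|v\|^2+\frac52M\Delta^2$. Lemma 11 then gives

$$V(v^+)\le\Big(1-\frac\tau2\Big)V(v)+\frac\tau2\cdot5M\Delta^2 .$$

Iterate this inequality and apply both bounds of Lemma 11. ∎

### 8.3. Measurement models

**Proof of Proposition 3.** Let $\delta(v)=f(x^\circ+v)-f(x^\circ)$. Since $e^{-\delta(v)}$ is a likelihood ratio, smoothness gives

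$$1\ge\mathbb Ee^{-\delta(v)}\ge e^{-L\|v\|^2/2}\,\mathbb Ee^{-\langle\nabla f(x^\circ),v\rangle}.$$

This is (B). Next, $-F(v)=-\delta(v)+\langle\nabla f(x^\circ),v\rangle$. Hölder's inequality with exponents $1/(2\lambda)$ and $1/(1-2\lambda)$, followed by (B), gives

$$\mathbb Ee^{-\lambda F(v)}\le\big(\mathbb Ee^{-\delta(v)/2}\big)^{2\lambda}\exp\Big(\frac{\lambda^2L\|v\|^2}{2(1-2\lambda)}\Big)\le\exp\Big(-\lambda\Big(\frac\nu4-\frac\nu{12}\Big)\|v\|^2\Big).$$

The last step uses $\lambda L=\nu/8$ and $1-2\lambda\ge3/4$. This is (C) with $\mu=\nu/3$. ∎

**Proof of Proposition 4.** Smoothness and (B) follow from independence and $A^TA\preceq m_+I$. Write $F(v)=\sum_jF_j((Av)_j)$, where $F_j$ is the first-order Taylor remainder of $\ell_j$ at $(Ax^\circ)_j$. Put $\beta=b-a$.

If $|t|>2\beta$, then always $F_j(t)\ge\frac\nu2(|t|-\beta)^2\ge\nu t^2/8$. If $|t|\le2\beta$, then $q=\lambda\nu t^2/2\le1$, and

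$$\mathbb Ee^{-\lambda F_j(t)}\le1-p+pe^{-q}\le1-pq/2\le e^{-pq/2}.$$

In both cases $\mathbb Ee^{-\lambda F_j(t)}\le e^{-\lambda p\nu t^2/8}$. Multiply over $j$ and use $\|Av\|^2\ge m_-\|v\|^2$. ∎

### 8.4. Counterexamples

Let $n=d-1$ and write $u=(u_1,\bar u)\in\mathbb R\times\mathbb R^n$. Let $\chi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $\mathbb E\chi(\bar Z)=0$. For $\varepsilon\ge1$, $\eta\in[0,1]$, and $\rho\ge0$, define $H$ through

$$h(u)=\big(u_1+\rho+c\,\chi(\bar u),\ \eta\bar u\big),\qquad c=\sqrt{\varepsilon^2-(1-\eta)^2}.$$

The residual $h(u)-u=(\rho+c\chi(\bar u),(\eta-1)\bar u)$ is $\varepsilon$-Lipschitz, so (A) holds. The Gaussian Poincaré inequality gives $\mathbb E\chi(\bar Z)^2\le\sigma^2$. Hence

$$R\le\rho^2+\sigma^2(1+c^2+\eta^2n),\qquad D=\sigma^2(1+\eta n).\tag{7}$$

**Optimality in Theorem 1.** Take $\varepsilon=1$, $\eta=n^{-1/2}$, $\chi(\bar u)=\mathbb E\|\bar Z\|-\|\bar u\|$, and $\rho=\rho_0\sigma n^{1/4}$ for any fixed $\rho_0\ge0$. For the noise $\xi=0$, as $n\to\infty$,

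$$\|h(0)\|=\rho+c\,\mathbb E\|\bar Z\|\sim(\rho_0+\sqrt2)\,\sigma n^{1/4}\sim\sqrt R+\sqrt{2D}.$$

So the bound for independent coordinates is asymptotically attained. ∎

**Proof of Theorem 6.** For (a) and (b), take $\rho=0$ and

$$\chi(\bar u)=\frac12\Big(\frac{\|\bar u\|_1}{\sqrt n}-\omega_n\|\bar u\|\Big),\qquad\omega_n=\frac{\mathbb E\|\bar G\|_1}{\sqrt n\,\mathbb E\|\bar G\|}.$$

We have $\omega_n\le1$ and $\omega_n\to\sqrt{2/\pi}$. The function $\chi$ is 1-Lipschitz and positively homogeneous, and $\mathbb E\chi(\bar Z)=0$ for every $\sigma$.

With $v=x^\star-x^\circ$, the fixed point equation is $v=h(u)$, where $u=(1-\alpha)v+\alpha e$. Its last $n$ coordinates give $\bar u=\alpha\bar e/(1+\eta(\alpha-1))$. Its first coordinate then gives

$$v_1=e_1+\frac c\alpha\chi(\bar u)=e_1+\frac{c\,(1-\omega_n)\sqrt n}{2(1+\eta(\alpha-1))}.$$

So the fixed point is unique, and

$$\mathbb E\|v\|^2\ge\frac{c^2n\,(1-\omega_n)^2}{4(1+\eta(\alpha-1))^2}.$$

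Note that $(1-\sqrt{2/\pi})^2/4>1/100$. For (a), take $\eta=0$, so that $c^2=\varepsilon^2-1$. For (b), take $\varepsilon=1$ and $\eta=n^{-1/2}$, so that $c^2n\sim2\sqrt d$. In both cases, (7) gives the stated bounds on $R$ and $D$.

For (c), let $h$ be coordinatewise soft thresholding at $t=2\sigma\sqrt{\log d}$. It satisfies (1) and $\|h(u)\|^2\le\langle h(u),u\rangle$. Therefore

$$R\le D=\sigma^2d\,\mathbb P(|Z_1|>t)\le2\sigma^2/d .$$

Here $f(x)=\sum_i(x_i-y_i\log x_i)$, and the fixed point minimizes $\alpha f(x)+t\|x-x^\circ\|_1$. Once $t>\alpha$, it is given by

$$x_i^\star=\max\Big\{1,\frac{\alpha y_i}{\alpha+t}\Big\}.$$

Let $j=\lceil2+2t/\alpha\rceil=O(\sqrt{\log d})$. Each pixel with $y_i=j$ has error at least $1$. Hence $\mathbb E\|x^\star-x^\circ\|^2\ge d\exp(-1)/j!=d^{1-o(1)}$. ∎
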